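# The Cost of Worker Churn for Secure Distributed Computing with Write-Once Shares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a master who outsources linear computations on confidential data to volunteers who come and go. At any time $n$ workers are present, any $k$ of them must suffice for decoding, and at most $z$ of them are corrupt. Corrupt workers keep their shares when they leave, and together they must learn nothing, in the information theoretic sense. Each worker receives one share, on arrival. Without churn, shares of $1/(k-z)$ times the size of the data suffice. Under unlimited churn, we show that the optimal ratio lies between $\beta/n$ and $(z+1)^2\beta/n$, where $\beta=\binom n{z+1}/\binom k{z+1}$. The lower bound holds for all codes, linear or not. It is exponential in $n$ when constant fractions of the workers are corrupt and unresponsive. For linear codes processed in a fixed order under exponential delays, the least mean waiting time is also proportional to $\beta$, up to a factor polynomial in $n$. Finally, we determine how fast the cost builds up. For constant fractions and at most $Nn$ replacements, the best linear code loses a factor $2^{\Theta(\min\{\sqrt{\log N},\,n\})}$ compared to a system without churn.

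## I. Introduction

A master owns a confidential matrix $A$ and needs the products $A\mathbf x$ for a long sequence of vectors $\mathbf x$. Bitar, Parag and El Rouayheb [1] proposed to give this job to untrusted volunteers, such as those of SETI@home. The master uploads a secret share of $A$ to each worker once, and the workers reuse their shares in every iteration. A worker's running time is proportional to the size of its share. With $n$ workers, of which $k$ respond and $z$ collude, a share can be $k-z$ times smaller than $A$ [2]. This is the source of the speedup.

That analysis assumes a fixed set of workers. Volunteers, however, leave and get replaced, and nobody can make them forget their shares. An adversary with few machines can therefore collect many shares by leaving and joining again. Encoding the data afresh for all workers stops this attack, but it repeats the expensive upload. We ask what privacy costs when the master uploads only to newcomers.

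**Example 1.** Let $n=3$, $k=2$ and $z=1$, and give the workers $R$, $R+A$ and $R+2A$ over $GF(5)$, where $R$ is uniform. Suppose that the first worker leaves, returns under a new name and receives $R+3A$. It now knows $A$, although the adversary never had two machines in the system. Giving each newcomer the share of its predecessor also fails, since the adversary can wait for a different seat to become free.

**Example 2 (Personal keys).** In the same system, give each newcomer $u$ a fresh uniform key $R_u$, together with $A+R_v$ for each other worker $v$ present. Any two workers who are present together can decode. A coalition that never has two members present never holds both $R_v$ and $A+R_v$, so it learns nothing. This code survives any amount of churn, but its shares are three times as large as $A$.

Example 2 pays separately for every pair of workers, which is exactly the expense that threshold codes were invented to avoid. We show that under churn an expense of this kind is unavoidable.

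*Related work:* Staircase codes [3] reduce the delay of classical secret sharing [5], [6] by using partial results [1], [2]. The rateless scheme of [4] adapts to unequal speeds. These works bound the total number of colluders. Coded elastic computing [7] lets workers join and leave, without a privacy constraint. Proactive secret sharing [8], [9] and its versions for changing committees [10] withstand an adversary who moves over time, but they rely on refreshing the shares.

Closest to our model are on-line secret sharing [11] and evolving secret sharing [12], in which shares are also written once. The threshold structures of [12] count all corrupt parties, whether or not they were present together. Csirmaz and Tardos [11] proved that on-line schemes can be much worse than off-line ones. Mazor [13] proved an exponential lower bound for a specially constructed evolving structure. We are not aware of earlier bounds for a threshold on the parties present at the same time. Our lower bounds hold even if all arrivals and departures are known in advance. They are exponential in the number of seats, not in the total number of workers.

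Our constructions use additive sharing over subsets [14], Stinson's decomposition technique [15], and a grouping by age in the spirit of Bentley and Saxe [16]. The lower bound for a limited number of replacements uses common information of subspaces, as in [17].

*Contributions:* *(i)* We determine the optimal size of write-once shares under unlimited churn within a factor $(z+1)^2$, for all $(n,k,z)$ and over all codes. *(ii)* We deduce the least mean waiting time of linear codes in the exponential delay model, with fixed processing order, within a polynomial factor. *(iii)* For linear codes and constant fractions of corrupt and unresponsive workers, we determine the growth of the share size with the number of replacements, up to a constant in the exponent.

## II. System Model

The data $A$ is a uniform $m\times\ell$ matrix over a finite field $\mathbb F_q$. All sizes are measured in multiples of the size of $A$. We assume $0\le z<k\le n$, write $[d]=\{1,\dots,d\}$, and take $\log$ in base 2.

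*Workers model:* There are $n$ seats. Workers are numbered $0,1,2,\dots$ in order of arrival, and the first $n$ fill the seats. Every later worker replaces the occupant of some seat. A machine that returns counts as a new worker.

A *schedule* is the finite sequence of seats at which replacements occur. A *crew* is a set of $n$ workers who are seated at the same moment. A set of workers is an *admissible coalition* if it contains at most $z$ members of every crew.

*General scheme:* For each schedule, a code gives every worker $u$ a share $S_u$, which is a random function of $A$. All shares lie in one finite alphabet $\mathcal S$, and neither $\mathcal S$ nor the dimensions of $A$ depend on the schedule. The *size* of the code is $\sigma=\log|\mathcal S|/H(A)$. We require

$$H(A\mid S_K)=0,\qquad I(A;S_Z)=0,$$

for every set $K$ of $k$ workers from one crew and every admissible coalition $Z$.

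A code is *online* if $S_u$ is computed from $A$, the master's randomness and the schedule up to the arrival of $u$. Our constructions are online, and our lower bounds do not use this property.

*Encoding:* A code is *linear* if each row of each share is a prescribed linear combination of the rows of $A$ and of an independent uniform key matrix. Worker $u$ then returns $S_u\mathbf x$. For $\mathbf x\ne0$, a set of returned entries determines $A\mathbf x$ exactly when the corresponding rows determine $A$.

We use MDS codes and ramp schemes [5], [6]. For $a<b$, a ramp scheme has shares of size $1/(b-a)$, of which any $a$ reveal nothing and any $b$ decode. Both exist over every $\mathbb F_q$ when $m$ is sufficiently divisible, since blocks of rows can be viewed as rows over an extension field.

Let $\sigma_\infty$ be the infimum size of online codes that work for all schedules. Let $\sigma_N$ be the infimum size of online *linear* codes that work for all schedules with at most $Nn$ replacements. Both infima range over the dimensions of $A$ as well.

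*Delay model:* In an iteration, a uniformly random set of $n-k$ members of the crew is unresponsive. As in [1], each other worker $i$ has an independent exponential time $T_i$ of rate $\lambda$. It processes the rows of its share in a fixed order, spends $T_i/m$ on each, and returns each result at once. The waiting time is the first time at which the results determine $A\mathbf x$. For each online linear code, take the supremum of its mean waiting time over schedules and crews. Let $T^*$ be the infimum of this quantity over the codes.

## III. Main Results

The cost of churn is governed by

$$\beta=\beta(n,k,z)\triangleq\frac{\binom n{z+1}}{\binom k{z+1}}=\prod_{i=0}^{z}\frac{n-i}{k-i}.$$

**Theorem 1.** *For all $0\le z<k\le n$,*

$$\max\left\{\frac{\beta}{n},\ \frac{z+1}{k}\right\}\le\sigma_\infty\le(z+1)^2\,\frac\beta n. \tag{1}$$

*The upper bound is achieved by a linear code.*

**Corollary 1.** *In the delay model of Section II,*

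$$\frac{\beta}{32\,kn\lambda}\le T^*\le\frac{(z+1)^2(1+\ln k)\,\beta}{n\lambda}.$$

*Discussion:* Even when every worker responds, shares can be only $n/(z+1)$ times smaller than the data, instead of $n-z$ times. Unresponsive workers make the loss exponential in $z$. Corollary 1 shows that decoding from partial results, as Staircase codes do, recovers at most a polynomial factor.

The lower bound is robust. It tolerates leakage and imperfect decoding (Proposition 1). It also holds for almost every infinite schedule in which a uniformly random worker leaves at each step, because such a schedule contains all the finite patterns used in the proof. If the master may send more data to workers already present, the bound applies to the total that a worker receives during its stay.

The next theorem covers a limited amount of churn. One can think of $N$ as the number of turnovers of the crew between two complete re-encodings.

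**Theorem 2.** *Fix $0<\zeta<\kappa<1$, and let $z=\lfloor\zeta n\rfloor$ and $k=\lceil\kappa n\rceil$. There are constants $c_0,c_1,c_2>0$, depending only on $\zeta$ and $\kappa$, such that for all $n,N\ge c_0$ the optimal size of linear codes satisfies*

$$\frac{2^{c_1\mu}}{n}\le\sigma_N\le\frac{2^{c_2\mu}}{n},\qquad \mu=\min\left\{\sqrt{\log N},\,n\right\}.$$

*Asymptotics:* Each factor of $\beta$ lies between $n/k$ and $1+(n-k)/(k-z)$. Hence

$$\frac{(z+1)(n-k)}{n}\le\ln\beta\le\frac{(z+1)(n-k)}{k-z}. \tag{2}$$

We single out two regimes.

1. If $k-z=\Omega(n)$, unlimited churn can be handled with size polynomial in $n$ exactly when $z(n-k)=O(n\log n)$.
2. If $k=z+1=n/2$, then $\sigma_\infty=2^{n\pm O(\log n)}$. Without churn, Shamir's scheme has size 1.

## IV. Proof of Theorem 1

We will use the following classical result.

**Theorem 3 (de Finetti, see [18]).** *Let $X_1,X_2,\dots$ be an infinite exchangeable sequence in a standard Borel space. There is a random probability measure $\nu$ such that, given $\nu$, the $X_j$ are independent with law $\nu$.*

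By the law of large numbers, for any measurable map $g$ into a standard Borel space, the image of $\nu$ under $g$ is almost surely determined by any fixed infinite subsequence of $g(X_1),g(X_2),\dots$. We also use the chain rule for mutual information, which is valid in such spaces [19].

### A. Upper bound on the share size

Encode $A$ with an MDS code of length $\binom n{z+1}$ and dimension $\binom k{z+1}$. Index the coded blocks $A_G$ by the sets $G$ of $z+1$ seats. Each block is shared among the occupants of $G$, with independent randomness, as follows.

A worker $u$ who takes a seat of $G$ receives fresh uniform keys $R_{u,1},\dots,R_{u,z}$. If the other seats of $G$ are occupied, let $u_1,\dots,u_z$ be their occupants from oldest to youngest. Then $u$ also receives

$$A_G+\sum_{r=1}^zR_{u_r,r}. \tag{3}$$

A seat lies in $\binom{n-1}z$ sets $G$. The size is therefore

$$(z+1)\binom{n-1}z\Big/\binom k{z+1}=(z+1)^2\beta/n.$$

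*Decoding.* The youngest occupant of $G$ holds (3) for exactly the other current occupants. So the occupants of $G$ recover $A_G$. Any $k$ members of a crew recover $\binom k{z+1}$ blocks, and hence $A$.

*Privacy.* Fix $G$ and an admissible coalition $Z$. The *rank* of an occupant is its position by age among the current occupants of $G$, the oldest having rank 1. The set of occupants older than $w$ can only shrink. It is therefore determined by $w$ and its rank.

Call the key $R_{w,r}$ *pivotal* if $w\notin Z$, $w$ has rank $r$ at some time, and the $r-1$ older occupants at that time all lie in $Z$. The coalition holds no pivotal key. If $u\in Z$ receives (3), then some $u_r$ lies outside $Z$. The first such $u_r$ contributes the only pivotal key in that sum.

Now add any matrix $\Gamma$ to $A_G$ and subtract $\Gamma$ from every pivotal key. The keys remain uniform, and the view of $Z$ is unchanged. So the law of this view does not depend on $A_G$. Different sets $G$ use independent keys, and thus $I(A;S_Z)=0$.

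### B. An information inequality

The lower bound rests on the next lemma. In its applications, $S_1,\dots,S_n$ are the shares of one crew from oldest to youngest. The variable $V_d$ includes the data and the $d$ oldest shares. The variable $L_{d,b}$ is what an adversary learns about $V_d$ by repeatedly occupying the younger seats, at most $b$ at a time.

**Lemma 1.** *Let $A,S_1,\dots,S_n$ take finitely many values. Let $V_d$ and $L_{d,b}$, for $0\le d\le n$ and $0\le b\le z$, be random elements of standard Borel spaces such that:*

- *$A$ is a function of $V_0$, and $(V_{d-1},S_d)$ is a function of $V_d$;*
- *$L_{d,b}$ is a function of $V_d$;*
- *$L_{d,0}$ is constant, and $L_{d,b-1}$ is a function of $L_{d,b}$.*

*For $d,b\ge1$ put*

$$\delta_{d,b}=I(L_{d,b};V_{d-1}\mid L_{d-1,b})+I(S_d,L_{d,b-1};V_{d-1}\mid L_{d-1,b}),$$

*and let $\Delta=\sum_{d,b\ge1}\delta_{d,b}$. For $K\subseteq[n]$ put $J(K)=I(A;S_K)-I(A;L_{0,z})$. Then*

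$$(z+1)J(K)\le\sum_{d\in K}H(S_d)+\Delta. \tag{4}$$

*Moreover, if $K$ is a uniformly random $k$-subset of $[n]$,*

$$\mathbb E\,J(K)\le\frac1\beta\sum_{d=1}^nH(S_d)+\Delta. \tag{5}$$

*Proof.* Fix $K$ and let $Y_d=(S_i: i\in K,\ i>d)$. Define

$$\phi_{d,b}=I(Y_d;V_d\mid L_{d,b}),\qquad p_{d,b}=I(Y_d;S_d\mid V_{d-1},L_{d,b}).$$

Set also $p_{d,-1}=H(S_d)$ and $\delta_{d,0}=0$. At the two ends we have $\phi_{n,b}=0$ and

$$\phi_{0,b}\ge I(S_K;A\mid L_{0,b})\ge J(K).$$

We claim that for $1\le d\le n$ and $0\le b\le z$,

$$\phi_{d-1,b}\le(\phi_{d,b}-p_{d,b})+\mathbf 1_{\{d\in K\}}\,p_{d,b-1}+\delta_{d,b}. \tag{6}$$

Informally, information can pass from level $b-1$ to level $b$ only at a responsive seat.

Write $Y=Y_d$, $S=S_d$, $V=V_{d-1}$, $L=L_{d,b}$ and $L'=L_{d-1,b}$. Since $(V,S)$ is a function of $V_d$, the chain rule gives

$$0\le I(Y;V\mid L)\le\phi_{d,b}-p_{d,b}. \tag{7}$$

For $b=0$ we have $\phi_{d-1,0}\le I(Y;V)+\mathbf 1_{\{d\in K\}}H(S)$, and (6) follows from (7).

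For $b\ge1$, let $M=L_{d,b-1}$. Since $M$ is a function of $L$, and $L'$ is a function of $V$,

$$\begin{aligned}I(Y,M;V\mid L')&\le I(L;V\mid L')+I(Y;V\mid L,L')\\&\le I(L;V\mid L')+I(Y;V\mid L).\end{aligned} \tag{8}$$

If $d\notin K$, then $\phi_{d-1,b}$ is at most the left side of (8). If $d\in K$, it exceeds that quantity by at most

$$\begin{aligned}I(S;V\mid Y,M,L')&\le I(S;V,Y\mid M,L')\\&=I(S;V\mid M,L')+I(S;Y\mid V,M)\\&\le I(S,M;V\mid L')+p_{d,b-1}.\end{aligned}$$

Together with (7) and (8), this proves (6).

Now sum (6) over all $d$ and $b$. The terms $\phi$ telescope. Each $p_{d,b}$ with $b\ge0$ is subtracted once and added at most once. This gives (4).

To prove (5), let $K$ be random. For $j\le d$ define

$$w_{d,j}=\binom{|K\cap[d]|}{j}\Big/\binom dj,$$

and let $w_{d,j}=0$ for $j>d$. Let $\mathbb E_d$ denote expectation given $K\setminus[d]$. Under this conditioning, $w_{d,j}$ is the probability that any fixed $j$-subset of $[d]$ lies in $K$. Applying this to the subsets $[j]$ and $[j]\cup\{d\}$, we get

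$$\mathbb E_d[w_{d-1,j}]\le w_{d,j},\qquad \mathbb E_d[\mathbf 1_{\{d\in K\}}w_{d-1,j}]=w_{d,j+1}. \tag{9}$$

For $j\ge d$ both relations hold because $w_{d-1,j}=w_{d,j+1}=0$.

Consider the potential $\Phi_d=\sum_{b=0}^zw_{d,z-b}\,\phi_{d,b}$. The numbers $\phi_{d,b}$ and $p_{d,b}$ depend only on $K\setminus[d]$. Their difference is nonnegative by (7), and all weights are at most 1. So (6) and (9) yield

$$\begin{aligned}\mathbb E_d\Phi_{d-1}&\le\sum_{b=0}^z\Big[w_{d,z-b}(\phi_{d,b}-p_{d,b})+w_{d,z-b+1}\,p_{d,b-1}+\delta_{d,b}\Big]\\&=\Phi_d-p_{d,z}+w_{d,z+1}H(S_d)+\sum_{b}\delta_{d,b}.\end{aligned}$$

Finally, $\Phi_n=0$, $\Phi_0=\phi_{0,z}\ge J(K)$ and $\mathbb E\,w_{d,z+1}\le1/\beta$. Taking expectations and summing over $d$ gives (5). ∎

### C. Tree schedules

Let $\mathcal T_D$ be the rooted tree of depth $n$ in which every inner node has children numbered $1,\dots,D$. A node at depth $d\ge1$ represents a worker in seat $d$.

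The *tree schedule* visits the root-to-leaf paths in lexicographic order. To move to the next path, it first replaces the workers who are not on that path by temporary stand-ins. It then replaces the stand-ins by the new nodes. The initial crew serves as the stand-ins for the first path.

Each path costs at most $2n$ replacements and forms a crew. The nodes in any crew lie on one path. Hence every set of nodes with at most $z$ members on each path is admissible.

Suppose some nodes are marked. Let $U_b(v)$ consist of the shares of the first $b$ marked nodes on each downward path from $v$, not counting $v$ itself. Then $U_0(v)$ is empty, $U_{b-1}(v)$ is part of $U_b(v)$, and $U_z(\text{root})$ is the view of an admissible coalition. For $b\ge1$, define

$$W^0_b(c)=U_b(c),\qquad W^1_b(c)=\big(S_c,\,U_{b-1}(c)\big).$$

The collection $U_b(v)$ is made of one *contribution* from each child $c$ of $v$. This contribution is $W_b^0(c)$ if $c$ is unmarked and $W_b^1(c)$ if $c$ is marked.

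We will apply Lemma 1 to the shares $S_d=S_{v_d}$ on a path $v_0,\dots,v_n$, with $L_{d,b}$ a function of $U_b(v_d)$. In that case,

$$\delta_{d,b}\le\sum_{i\in\{0,1\}}I\big(W^i_b(v_d);V_{d-1}\mid L_{d-1,b}\big). \tag{10}$$

### D. Lower bound on the share size

The lower bound in (1) is the case $\eta=1$, $\epsilon=0$ of the following statement.

**Proposition 1.** *Consider shares of size $\sigma$ in a fixed finite alphabet. Suppose that for every schedule:*

*(a) a uniformly random $k$-subset $K$ of any crew satisfies $\mathbb E\,I(A;S_K)\ge\eta H(A)$;*

*(b) every admissible coalition $Z$ satisfies $I(A;S_Z)\le\epsilon H(A)$.*

*Then $\sigma\ge(\eta-\epsilon)\max\{\beta/n,\ (z+1)/k\}$.*

*Proof.* We first pass to a symmetric limit. Fix $D$. Color each leaf of a tree by the joint law of $A$ and the $n$ shares on its path, with all probabilities rounded down to multiples of $1/D$. The number $\chi$ of possible colors depends only on $D$, $n$ and the alphabets.

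Run the tree schedule of $\mathcal T_{\chi D}$. Going up from the leaves, give each node a color carried by at least $D$ of its children. This produces a copy of $\mathcal T_D$ whose leaves all have the same color. Permute its shares by a uniformly random automorphism $\pi$ of $\mathcal T_D$, independent of the data and the shares.

The law on a path is now a mixture of laws that agree within $1/D$ in every entry. By uniform continuity, it satisfies (a) up to an error that vanishes as $D\to\infty$. Condition (b) is preserved for sets with at most $z$ nodes on each path, since $I(A;S_{\pi Z})\le I(A;S_{\pi Z}\mid\pi)$.

The alphabets are finite, so all finite-dimensional laws converge along a subsequence of values of $D$. The limit defines shares on the tree of depth $n$ with infinitely many children per inner node. It satisfies (a) on every path. It satisfies (b) for finite sets with at most $z$ nodes on each path, and hence, by taking suprema, for infinite ones. Its law is invariant under finite permutations of the subtrees rooted at the children of any node.

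Mark all even-numbered children, and let $v_{d+1}$ be the first child of $v_d$. For $d<n$, define:

- $V_d$ as $A$ together with all shares outside the subtree rooted at $v_{d+1}$;
- $L_{d,b}$ as the contributions to $U_b(v_d)$ of the children $2,3,\dots$ of $v_d$.

Let $V_n$ be $A$ together with all shares, and let $L_{n,b}$ be constant. The hypotheses of Lemma 1 hold, and $I(A;L_{0,z})\le\epsilon H(A)$.

It remains to show that $\Delta=0$. Fix $d<n$ and $b\ge1$. Let $\xi$ consist of $A$ and the shares that are not strictly below $v_d$. Let $X_j$ consist of $\xi$ and the shares in the subtree rooted at the $j$th child of $v_d$.

The sequence $(X_j)$ is exchangeable, and $V_d$ is equivalent to $(X_j)_{j\ge2}$. The measure $\nu$ of Theorem 3 is therefore a function of $V_d$, and it is the conditional law of $X_1$ given $V_d$. Thus the conditional law of $W^i_b(v_{d+1})$ given $V_d$ is the image of $\nu$ under the map $W_b^i$.

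For $i=0$, this image is determined by the contributions of the children $3,5,7,\dots$. For $i=1$, it is determined by those of the children $2,4,6,\dots$. In both cases it is a function of $L_{d,b}$. Hence

$$I\big(W^i_b(v_{d+1});V_d\mid L_{d,b}\big)=0,\qquad i=0,1.$$

By (10), $\Delta=0$. The proposition now follows from (5) and from the average of (4) over $K$, since $H(S_d)\le\sigma H(A)$. ∎

*Proof of Corollary 1.* For the upper bound, use the code of Section IV-A and wait for all $k$ responsive workers. The maximum of their times $T_i$ has mean at most $(1+\ln k)/\lambda$.

For the lower bound, suppose a code has mean waiting time at most $t$ for every crew. By Markov's inequality, it decodes by time $2t$ with probability at least $1/2$. With probability at least $3/4$, all responsive workers have $T_i\ge1/(4k\lambda)$. When both events occur, decoding uses only the first $\lfloor8k\lambda tm\rfloor$ rows of each responsive worker.

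Truncate all shares to these rows. Then at least a quarter of the $k$-subsets of every crew still decode. Proposition 1 with $\eta=1/4$ and $\epsilon=0$ gives $8k\lambda t\ge\beta/(4n)$. ∎

## V. Proof of Theorem 2

Implied constants in this section depend only on $\zeta$ and $\kappa$.

### A. Upper bound on the share size

Let

$$h=\left\lceil\sqrt{\log N}\right\rceil,\qquad\gamma=\left\lfloor\frac{k-z}{3h+3}\right\rfloor.$$

If $\gamma=0$, then $\mu=\Omega(n)$ and the code of Section IV-A suffices, because $\beta\le2^n$. So assume $\gamma\ge1$. Then $h=O(\mu)$ and $n/\gamma=O(h)$. We construct a code of size $2^{O(h)}/n$.

Divide the arrivals into *epochs* of $\gamma$ consecutive workers, numbered from 0. There are at most $Q=\lceil(N+1)n/\gamma\rceil=O(Nh)$ epochs. Write their numbers with $h$ digits in base $B=\lceil Q^{1/h}\rceil=2^{O(h)}$, most significant digit first. Let $P_\tau$ be the set of workers seated just before epoch $\tau$ begins.

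We first allow the master to send pieces to workers already present, and remove this assumption at the end.

*Grouping by age.* Let $P_\tau^j$ consist of the workers of $P_\tau$ whose epoch first differs from $\tau$ in digit $j$. The sets $P_\tau^1,\dots,P_\tau^h$ partition $P_\tau$. Define the label

$$v_j(\tau)=\Big(\text{first $j$ digits of }\tau;\ \lfloor|P^1_\tau|/\gamma\rfloor,\dots,\lfloor|P^j_\tau|/\gamma\rfloor\Big).$$

Since $v_j(\tau)$ determines $v_{j-1}(\tau)$, the labels form a tree. For a label $v$ at depth $j$, let $\mathcal M(v)$ be the set $P^j_\tau$ at the first epoch $\tau$ at which $v$ appears.

While the first $j$ digits of $\tau$ stay fixed, the sets $P_\tau^1,\dots,P_\tau^j$ can only shrink. This has two consequences.

First, $\mathcal M(v_j(\tau))$ contains $P_\tau^j$ and fewer than $\gamma$ other workers. So every admissible coalition $Z$ satisfies, for all $\tau$,

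$$\sum_{j=1}^h|Z\cap\mathcal M(v_j(\tau))|\le z+h\gamma. \tag{11}$$

Second, at most $1+n/\gamma$ labels at depth $j$ have the same digits, because each change of label lowers the sum of the rounded counts. The epoch of a worker in $\mathcal M(v)$ determines all digits of $v$ except the last. Hence each worker belongs to at most $hB(1+n/\gamma)$ sets $\mathcal M(v)$.

*Sharing along the tree.* Let $C=\lceil z/\gamma\rceil+2h=O(h)$. A *profile* is a vector $c$ of $h$ nonnegative integers with sum $C$. There are at most $2^{C+h}$ profiles.

For each profile $c$ and each label $v$ at a depth $j$ with $c_j>0$, create a matrix $X_{v,c}$ of the size of $A$ when $v$ first appears. These matrices are independent and uniform, except at the largest such depth. There, $X_{v,c}$ is chosen so that the matrices of profile $c$ on the path to $v$ sum to $A$.

Share $X_{v,c}$ among $\mathcal M(v)$ with an independent ramp scheme with thresholds $(c_j-1)\gamma$ and $c_j\gamma$. We call the resulting shares *pieces*. The pieces sent to one worker have total size at most

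$$\rho=hB(1+n/\gamma)\,2^{C+h}/\gamma=2^{O(h)}/n.$$

Any $k-2\gamma$ workers of $P_\tau$ can decode from the pieces sent up to the start of epoch $\tau$. Indeed, if $k_j$ of them lie in $P^j_\tau$, then

$$\sum_j\lfloor k_j/\gamma\rfloor\ge\frac k\gamma-2-h\ge\frac z\gamma+2h+1\ge C.$$

So some profile has $c_j\gamma\le k_j$ for all $j$. The workers recover all matrices of that profile on the path $v_1(\tau),\dots,v_h(\tau)$ and add them.

For privacy, call $X_{v,c}$ at depth $j$ *exposed* if $|Z\cap\mathcal M(v)|>(c_j-1)\gamma$. The view of $Z$ can be simulated from the exposed matrices. If all terms of some path sum were exposed, the left side of (11) would exceed $(C-h)\gamma\ge z+h\gamma$. So every path sum has an unexposed term.

Now add a matrix $\Gamma$ to $A$, and also to every unexposed $X_{v,c}$ that has no unexposed matrix of profile $c$ above it. This preserves all the sum constraints and the uniform law of the free matrices. It changes no exposed matrix. Hence the view of $Z$ is independent of $A$.

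*Writing each share once.* Give each worker, on arrival, a uniform pad of size $\rho$. Instead of sending a piece, the master encrypts it with an unused part of the addressee's pad. Let the record $F_\tau$ consist of all ciphertexts addressed to workers of $P_\tau$ up to the start of epoch $\tau$, filled with zeros to size $n\rho$.

Let $r=\lceil\log Q\rceil=O(h^2)$. Encode each record with an MDS code of length $n$ and dimension $\lceil\gamma/(r+1)\rceil$. Consider a worker who takes seat $i$ in epoch $e$. For each of the $r+1$ dyadic subintervals of $[0,2^r)$ that contain $e$, it receives the $i$th coded block of $F_\tau$, where $\tau\le e$ is the left endpoint of the interval.

This code is online and linear, and its size is at most

$$\rho\big(1+(r+1)^2n/\gamma\big)=2^{O(h)}/n.$$

It is private even if all records are revealed, because the ciphertexts addressed to workers outside $Z$ are uniform and independent.

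To decode, take $k$ members of a crew. Let $e$ be the last epoch such that at least $\gamma$ of them arrived in epoch $e$ or later. Then fewer than $2\gamma$ of them did. The interval $[e,2^r)$ is a union of at most $r+1$ dyadic intervals. One of these, with left endpoint $\tau\ge e$, contains the arrival epochs of at least $\gamma/(r+1)$ of the chosen workers.

These workers occupy distinct seats, so they recover $F_\tau$. At least $k-2\gamma$ of the chosen workers arrived before epoch $\tau$, and so belong to $P_\tau$. Their pads decrypt their pieces from $F_\tau$, and these pieces determine $A$.

### B. Lower bound on the share size

Let $h=\min\{n,\lfloor\frac12\sqrt{\log N}\rfloor\}$ and $D=2h^22^h$. Split the seats into $h$ nonempty groups of at most $g=\lceil n/h\rceil$ seats each.

Run the tree schedule for a tree of depth $h$ and degree $D$, where a node at depth $d$ is now a team that fills group $d$. The share of a node is the collection of its members' shares. The schedule makes at most $2nD^h\le2^{4h^2}n\le Nn$ replacements.

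Put $z'=\lfloor z/g\rfloor$ and $k'=h-\lfloor(n-k)/g\rfloor$. Since $(z+n-k)/g<h$, we have $z'<k'$. Any $k'$ nodes on a path can decode, and any set with at most $z'$ nodes on each path is admissible. By (2), for large $n$ and $N$, the number $\beta'=\beta(h,k',z')$ satisfies

$$2^{\Omega(h)}\le\beta'\le2^h.$$

Take a linear code of size $\sigma$. It treats all columns alike, so we may assume $\ell=1$. Identify each collection of shares with the space of linear forms that it spans. Entropy in base $q$ is then dimension, and $H(A)=m$.

Mark each node independently with probability $1/2$, and choose an independent uniform path $v_0,\dots,v_h$. Let $V_d$ be the span of $A,S_{v_1},\dots,S_{v_d}$. A full path determines $A$, so $\dim V_d\le n\sigma m$.

For $d<h$, let $L_{d,b}$ be the intersection of $V_d$ with the span of the contributions to $U_b(v_d)$ of the children that precede $v_{d+1}$. Let $L_{h,b}=0$. For every choice of marks and path, the hypotheses of Lemma 1 hold with parameters $(h,k',z')$, and $I(A;L_{0,z'})=0$.

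We now bound the mean of $\delta_{d,b}$. Fix $v_{d-1}$ and the marks. Let $W_j$ be the contribution of the $j$th child to $U_b(v_{d-1})$, and let

$$\Lambda_j=V_{d-1}\cap(W_1+\dots+W_j).$$

If $v_d$ is the $j$th child, then $L_{d-1,b}=\Lambda_{j-1}$. Moreover,

$$\begin{aligned}I(W_j;V_{d-1}\mid\Lambda_{j-1})&=\dim\big((W_j+\Lambda_{j-1})\cap V_{d-1}\big)-\dim\Lambda_{j-1}\\&\le\dim\Lambda_j-\dim\Lambda_{j-1}.\end{aligned}$$

The average of the left side over $j$ is therefore at most $n\sigma m/D$.

The mark of the $j$th child $c$ affects none of $\Lambda_{j-1}$, $W_b^0(c)$ and $W_b^1(c)$. It only selects which of the last two equals $W_j$, each with probability $1/2$. Averaging over the marks and using (10), we get

$$\mathbb E\,\delta_{d,b}\le2n\sigma m/D.$$

Hence some choice of marks and path has

$$\Delta\le\frac{2h^2n\sigma m}{D}\le\frac{n\sigma m}{\beta'}.$$

For this choice, (5) gives $m\le2n\sigma m/\beta'$. Thus $n\sigma\ge\beta'/2=2^{\Omega(\mu)}$. ∎

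## VI. Numerical Evaluation

The table evaluates the bounds of Theorem 1 for systems with $k/n=1/2$. Entries are rounded multiples of the size of $A$.

| $(n,k,z)$ | No churn: $1/(k-z)$ | Lower bound in (1) | Upper bound in (1) |
|---|---|---|---|
| $(20,10,1)$ | 0.111 | 0.211 | 0.844 |
| $(20,10,4)$ | 0.167 | 3.08 | 76.9 |
| $(100,50,1)$ | 0.020 | 0.040 | 0.162 |
| $(100,50,9)$ | 0.024 | 16.9 | 1685 |
| $(100,50,19)$ | 0.032 | $1.14\times10^5$ | $4.55\times10^7$ |

In these systems, one corrupt machine at a time already forces shares of about twice the usual size. With nine corrupt machines among a hundred, every write-once code that survives unlimited churn gives some worker more than sixteen times the size of the whole data set. A master who wants small tasks in this regime must eventually upload again.

Two questions remain open: closing the factor $(z+1)^2$ in Theorem 1, and extending the lower bound of Theorem 2 to nonlinear codes.
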